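\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,xcolor}
\usepackage[colorlinks=true,linkcolor=teal,citecolor=teal]{hyperref}

\newcommand{\Maas}{\mathcal{M}}
\newcommand{\Wass}{\mathcal{W}}
\newcommand{\Prob}{\mathscr{P}}
\newcommand{\Deg}{\mathrm{d}}
\newcommand{\Vol}{\mathrm{Vol}_w(G)}
\newcommand{\Scal}{\mathrm{Scal}}
\newcommand{\Rm}{\mathrm{Rm}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

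\title{Scalar Curvature and the Limits of\\ Linearized Optimal Transport on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robertson, Wan, and Cloninger showed that Maas' discrete transportation distance on a weighted graph is locally approximated by a resistance distance, and found a line of measures on bipartite graphs along which the squared distances agree to third order. We prove that, on every connected graph with $n\ge 3$ vertices, no linearization of a neighborhood of the stationary distribution can do better than third order. More generally, suppose that the density of the reference measure with respect to the stationary distribution changes by a factor of at most $\Lambda_\star\approx 2.446$ across each edge. Then, for sufficiently small $\varepsilon$, every map from the ball of radius $\varepsilon$ into a Hilbert space or a Euclidean $2$-Wasserstein space alters some squared distance by at least $c\,\Vol\,\varepsilon^4$, where $c>0$ is absolute and $\Vol$ is the sum of the degrees. An explicit quadratic correction of the resistance embedding has error $O(\varepsilon^4)$. The lower bound comes from a curvature estimate: at these reference measures the scalar curvature of Maas' metric is at most $-\Vol\,n^2/3000$, whereas Euclidean Wasserstein space is nonnegatively curved. The threshold $\Lambda_\star$ is sharp for negativity of the scalar curvature. At the stationary distribution we also express the scalar curvature through the degrees of a random spanning tree.
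\end{abstract}

\section{Introduction}

To \emph{linearize} a transportation metric is to replace it, near a reference measure, by the distance of a Hilbert space. How well this can be done depends on the curvature of the space of measures. In the continuum the picture is classical: the $2$-Wasserstein space over $\R^d$ is nonnegatively curved~\cite{otto,lott}, and for $d=1$ quantile functions linearize it exactly.

Robertson, Wan, and Cloninger~\cite{rwc} recently studied linearization on graphs, and the purpose of this paper is to determine how far the order of their approximation can be improved. We keep their notation and normalizations. Let $G=(V,E,w)$ be a finite connected graph with $n$ vertices and positive edge weights. We write $\Deg_x=\sum_{y\sim x}w_{xy}$ for the degrees, $\Vol=\sum_x\Deg_x$ for the volume, and $\pi(x)=\Deg_x/\Vol$ for the stationary distribution of the simple random walk. The Laplacian matrix is $L_w$ and its Moore--Penrose inverse is $L_w^\dagger$. The set of strictly positive probability vectors is $\Prob_\star(V)$, the space of mean zero vectors is $\R^V_0$, and $\one_x$ is the indicator of $x$.

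Let $\theta(s,t)=(s-t)/(\log s-\log t)$ be the logarithmic mean. Each $\mu\in\Prob_\star(V)$ determines edge weights
\[
 w^{(\mu)}_{xy}:=w_{xy}\,\theta\Bigl(\frac{\mu(x)}{\pi(x)},\frac{\mu(y)}{\pi(y)}\Bigr),\qquad \{x,y\}\in E.
\]

\begin{definition}[Discrete transportation distance~\cite{maas}]
For $\mu,\nu\in\Prob_\star(V)$, set
\[
 \Maas(\mu,\nu)^2:=\inf\int_0^1\dot\rho_t^{\top}L^\dagger_{w^{(\rho_t)}}\dot\rho_t\,dt,
\]
where the infimum is over $\mathcal C^1$ curves in $\Prob_\star(V)$ from $\mu$ to $\nu$.
\end{definition}

This is~\cite[Definition 1.1]{rwc} with the potential eliminated. Thus $\Maas$ is the distance of a real analytic Riemannian metric on a manifold of dimension $n-1$. The main theorem of~\cite{rwc} gives, with explicit constants,
\begin{equation}\label{eq:rwc}
 \Maas(\mu,\mu+\varepsilon h)^2=\varepsilon^2\,h^\top L^\dagger_{w^{(\mu)}}h+O(|\varepsilon|^3),\qquad h\in\R^V_0,
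\end{equation}
and the quadratic form on the right is a resistance distance between measures. For bipartite graphs,~\cite[Theorem 2.2]{rwc} exhibits one line through $\pi$ along which the error is only of order $\varepsilon^4$. One may ask whether this accuracy is available on a full neighborhood, and whether some graph, perhaps a suitably weighted path, admits a still better linearization. We pose the question for arbitrary maps.

\begin{definition}[Linearization error]
Let $\mathcal N_\varepsilon(\mu)=\{\nu\in\Prob_\star(V):\Maas(\mu,\nu)\le\varepsilon\}$. We define
\[
 \Err(\mu,\varepsilon):=\inf_{\Phi}\ \sup_{\nu,\nu'\in\mathcal N_\varepsilon(\mu)}\Bigl|\,\|\Phi(\nu)-\Phi(\nu')\|^2-\Maas(\nu,\nu')^2\Bigr|,
\]
where $\Phi$ ranges over all maps from $\mathcal N_\varepsilon(\mu)$ into Hilbert spaces.
\end{definition}

Our hypothesis on the reference measure concerns its \emph{edge ratio}
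\[
 \Lambda(\mu):=\max_{x\sim y}\frac{\mu(x)/\pi(x)}{\mu(y)/\pi(y)}.
\]
Consider the functions
\begin{equation}\label{eq:alphagamma}
 \alpha(z):=\frac{1}{1-e^{-z}}-\frac1z,\qquad \gamma(z):=\frac{2\alpha(z)-1}{z},
\end{equation}
extended continuously by $\alpha(0)=1/2$ and $\gamma(0)=1/6$. The equation $2\gamma(z)=\alpha(z)^2$ has a unique positive root $z_\star$ (see Section~\ref{sec:negative}), and we put
\[
 \Lambda_\star:=e^{z_\star}\approx 2.446.
\]
For instance, $\Lambda(\mu)\le\Lambda_\star$ holds on any graph as soon as $|\mu/\pi-1|\le 2/5$ everywhere.

\paragraph{Main contribution.}
Our main result is that a fourth order error is unavoidable, with a constant that depends on the graph only through its volume.

\begin{theorem}[Lower bound for all linearizations]\label{thm:lower}
Let $G=(V,E,w)$ be connected with $n\ge3$, and let $\mu\in\Prob_\star(V)$ satisfy $\Lambda(\mu)\le\Lambda_\star$. Then for all sufficiently small $\varepsilon>0$ (depending on $G$ and $\mu$),
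\[
 \Err(\mu,\varepsilon)\ge\frac{\Vol}{27000}\,\varepsilon^4.
\]
If $\mu=\pi$, the number $27000$ may be replaced by $432$. The same bounds hold for maps into the Wasserstein space $(\Prob_2(\R^d),\Wass_2)$, for every $d$.
\end{theorem}

The factor $\Vol$ reflects the normalization: multiplying $w$ by a constant divides $\Maas^2$ by that constant. The bound is optimal up to an absolute factor for each $n$, because unweighted complete graphs satisfy $\Err(\pi,\varepsilon)\le\Vol\,\varepsilon^4/10$ for small $\varepsilon$ (Remark~\ref{rem:complete}). For $n=2$ the manifold is an interval and the error vanishes.

In the other direction, Proposition~\ref{prop:quadratic} gives an explicit quadratic map, evaluated by solving two Laplacian systems, whose error is $O(\varepsilon^4)$ for every $G$ and $\mu$. We obtain the following.

\begin{corollary}[Optimal order of linearization]\label{cor:order}
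Let $G$ be connected with $n\ge3$. Then $\Err(\mu,\varepsilon)=\Theta(\varepsilon^4)$ as $\varepsilon\to0$, with constants depending on $G$ and $\mu$, for every $\mu$ with $\Lambda(\mu)\le\Lambda_\star$ and for Lebesgue almost every $\mu\in\Prob_\star(V)$. If $G$ has combinatorial diameter at least three, this holds for every $\mu\in\Prob_\star(V)$.
\end{corollary}

Theorem~\ref{thm:lower} and Corollary~\ref{cor:order} are proved in Section~\ref{sec:order}. We do not decide whether exceptional reference measures exist on graphs of diameter one or two.

\paragraph{Second contribution.}
The lower bound rests on a curvature estimate, whose proof occupies most of the paper. Let $\Scal(\mu)$ denote the scalar curvature of $(\Prob_\star(V),\Maas)$ at $\mu$.

\begin{theorem}[Negative scalar curvature]\label{thm:scal}
\leavevmode
\begin{enumerate}
\item If $G=(V,E,w)$ is connected, $n\ge3$, and $\Lambda(\mu)\le\Lambda_\star$, then
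\[
 \Scal(\mu)\le-\frac{\Vol\,n^2}{3000}.\qquad\text{Moreover,}\quad \Scal(\pi)\le-\frac{\Vol\,n^2}{48}.
\]
\item For every $\Lambda>\Lambda_\star$ there are a connected weighted graph on five vertices and a measure $\mu$ with $\Lambda(\mu)=\Lambda$ and $\Scal(\mu)>0$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:scal} is proved in Section~\ref{sec:negative}; the constants $3000$ and $48$ have not been optimized. If the weights are scaled so that $\Vol=1$, the first part says that the average sectional curvature lies below a negative absolute constant, whatever the graph. Averaging is necessary: on a graph of diameter at least three there are positively curved planes at every point (Proposition~\ref{prop:positive}). The choice of mean matters as well, since for the arithmetic mean even $\Scal(\pi)$ can be positive (Remark~\ref{rem:means}).

\paragraph{Third contribution.}
The resistance distance in~\eqref{eq:rwc} has a formula in terms of spanning forests~\cite{rwc}. The obstruction to improving it has a combinatorial formula too. Let $\mathbf T$ be a random spanning tree of $G$, chosen with probability proportional to the product of its edge weights, and let $\deg_{\mathbf T}(x)$ be the number of its edges at $x$.

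\begin{theorem}[Spanning tree formula]\label{thm:tree}
Let $G=(V,E,w)$ be connected with $n\ge2$. Put $Y(x):=(\deg_{\mathbf T}(x)-2)/\Deg_x$ and $\bar Y:=\mathbb E\,Y$. Then
\begin{align*}
 -\frac{48\,\Scal(\pi)}{\Vol^2}
 &=3\,\bar Y^\top L_w\bar Y-15\,\mathbb E\bigl[(Y-\bar Y)^\top L_w(Y-\bar Y)\bigr]\\
 &\quad+\sum_{x\in V}\frac{23\,\mathbb E\deg_{\mathbf T}(x)-26}{\Deg_x}
 +2\sum_{\{x,y\}\in E}\frac{w_{xy}\bigl(4-\mathbb P(\{x,y\}\in\mathbf T)\bigr)}{\Deg_x\Deg_y}.
\end{align*}
\end{theorem}

Theorem~\ref{thm:tree} is proved in Section~\ref{sec:formula}.

\subsection{Related work}

Discrete transportation metrics were introduced by Maas~\cite{maas}, Mielke~\cite{mielke}, and Chow, Huang, Li, and Zhou~\cite{chlz}. The estimate~\eqref{eq:rwc} is a graph counterpart of Peyre's comparison between $\Wass_2$ and a negative Sobolev norm~\cite{peyre}. Sawchuk and Sivak~\cite{ss} have since connected resistance distance and discrete transport with thermodynamic friction.

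The closest work on curvature is that of Li~\cite{li22,li25}, who computed the connection and curvature tensor of such metrics, extending the continuum calculations of Otto~\cite{otto} and Lott~\cite{lott}. The paper~\cite{li25} allows general means, evaluates the curvature on the path with three vertices, and leaves the network analysis of the curvature tensor for future work. We claim no novelty for the three-vertex path. To our knowledge, neither the sign of the scalar curvature near $\pi$ nor a lower bound for linearization was known for general graphs. The entropic Ricci curvature of Erbar and Maas~\cite{em} is a different quantity: it measures convexity of the entropy on the manifold studied here.

Our calculation starts from the formula of Micheli, Michor, and Mumford~\cite{mmm} for sectional curvature in terms of the inverse metric. The passage to spanning trees uses the transfer current theorem of Burton and Pemantle~\cite{bp}. The quantity $-\frac12\Deg_x\bar Y(x)$ in Theorem~\ref{thm:tree} is the resistance curvature of Devriendt and Lambiotte~\cite{dl}. That curvature forces errors in flat maps is classical, see for instance Milnor~\cite{milnor}, and the averaged distance inequality we use appears in Sturm's characterization of nonnegative curvature~\cite{sturm}. The quadratic map in our upper bound is the usual second order approximation to normal coordinates. The new ingredient is the graph-independent estimate of Section~\ref{sec:negative}.

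\subsection{Organization}

Section~\ref{sec:formula} writes the scalar curvature as a sum over vertices and edges, proves Theorem~\ref{thm:tree}, and treats two examples. Section~\ref{sec:negative} estimates the vertex and edge terms and proves Theorem~\ref{thm:scal}. Section~\ref{sec:order} deduces the lower bounds for linearization and constructs the quadratic map.

\section{Scalar curvature of the discrete transportation metric}\label{sec:formula}

We first derive a formula valid at every reference measure (Subsection~\ref{sub:resistance}). We then specialize it to $\pi$ (Subsection~\ref{sub:tree}) and compute some individual sectional curvatures (Subsection~\ref{sub:examples}).

\subsection{Scalar curvature in terms of effective resistance}\label{sub:resistance}

Fix $\mu\in\Prob_\star(V)$, and abbreviate
\[
 L:=L_{w^{(\mu)}},\qquad \mu_x:=\mu(x),\qquad k_{xy}:=w^{(\mu)}_{xy},\qquad k_x:=\sum_{y\sim x}k_{xy},\qquad p_{xy}:=\frac{k_{xy}}{k_x}.
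\]
The cotangent space at $\mu$ is $\mathcal H:=\R^V/\R\one$ with inner product $\ip{\phi}{\psi}:=\phi^\top L\psi$. In Sections~\ref{sec:formula} and~\ref{sec:negative}, traces refer to operators on $\mathcal H$, and the norm of an operator is its Hilbert--Schmidt norm. We write $f\otimes f$ for the operator $\phi\mapsto\ip{f}{\phi}f$. For $x\sim y$, define
\[
 e_x:=\frac{\one_x}{\sqrt{k_x}},\qquad f_{xy}:=\sqrt{k_{xy}}\,L^\dagger(\one_x-\one_y),\qquad r_{xy}:=\|f_{xy}\|^2.
\]
Then $e_x$ is a unit vector, and $r_{xy}$ is $k_{xy}$ times the effective resistance between $x$ and $y$ for the weights $k$. Also
\begin{equation}\label{eq:f}
 \ip{f_{xy}}{\phi}=\sqrt{k_{xy}}\,(\phi(x)-\phi(y)),\qquad \sum_{\{x,y\}\in E}f_{xy}\otimes f_{xy}=I,\qquad \sum_{y\sim x}\sqrt{p_{xy}}\,f_{xy}=e_x.
\end{equation}

The functions in~\eqref{eq:alphagamma} describe the derivatives of the logarithmic mean. For $z=\log(s/t)$, differentiation gives
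\begin{equation}\label{eq:dtheta}
 \frac{D\theta(s,t)[\dot s,\dot t]}{\theta(s,t)}=\alpha(z)\frac{\dot s}{s}+\alpha(-z)\frac{\dot t}{t},\qquad
 \frac{D^2\theta(s,t)[\dot s,\dot t]^{2}}{\theta(s,t)}=-\gamma(z)\Bigl(\frac{\dot s}{s}-\frac{\dot t}{t}\Bigr)^2.
\end{equation}
Here $0<\alpha<1$, $\alpha(z)+\alpha(-z)=1$, and $\gamma$ is even and positive. Let $\alpha_{xy}$ and $\gamma_{xy}$ be the values of $\alpha$ and $\gamma$ at $z=\log\frac{\mu(x)/\pi(x)}{\mu(y)/\pi(y)}$, and put
\[
 B_x:=\sum_{y\sim x}\alpha_{xy}\,f_{xy}\otimes f_{xy},\qquad \bar\alpha_x:=\ip{e_x}{B_xe_x}=\sum_{y\sim x}p_{xy}\alpha_{xy}.
\]
The derivative of $\nu\mapsto L_{w^{(\nu)}}$ at $\mu$ in a direction $h$ is denoted $\dot L_h$. It is the Laplacian with signed weights $k_{xy}(\alpha_{xy}h(x)/\mu_x+\alpha_{yx}h(y)/\mu_y)$, so that
\begin{equation}\label{eq:Gamma}
 \phi^\top\dot L_h\psi=h^\top\Gamma(\phi,\psi),\qquad\text{where}\quad \Gamma(\phi,\psi)(x):=\frac{\ip{\phi}{B_x\psi}}{\mu_x}.
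\end{equation}

For tangent vectors $X,Y$, let $\Rm(X,Y)$ be the numerator of sectional curvature. It equals the sectional curvature when $X,Y$ are orthonormal, and $\Scal=\sum_{i,j}\Rm(X_i,X_j)$ for any orthonormal basis.

\begin{theorem}[Mario's formula, {\cite[Section 3.2]{mmm}}]\label{thm:mario}
Let $\phi,\psi$ be one-forms with constant coefficients in a chart of a Riemannian manifold, and let $X,Y$ be the vector fields obtained by raising their indices. With inner products regarded as functions of the base point,
\begin{align*}
 \Rm(X,Y)&=\tfrac12XX\|\psi\|^2+\tfrac12YY\|\phi\|^2-\tfrac12(XY+YX)\ip{\phi}{\psi}\\
 &\quad+\tfrac14\bigl\|d\ip{\phi}{\psi}\bigr\|^2-\tfrac14\bigl\langle d\|\phi\|^2,d\|\psi\|^2\bigr\rangle-\tfrac34\bigl\|[X,Y]\bigr\|^2.
\end{align*}
\end{theorem}

\begin{proposition}\label{prop:formula}
For every connected $G$ and every $\mu\in\Prob_\star(V)$,
\begin{equation}\label{eq:scal}
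 -\Scal(\mu)=\sum_{x\in V}\frac{k_x}{\mu_x^2}\,U_x+2\sum_{\{x,y\}\in E}\frac{k_{xy}}{\mu_x\mu_y}\,U_{xy},
\end{equation}
where
\begin{align*}
 U_x&:=\sum_{y\sim x}\gamma_{xy}(r_{xy}-p_{xy})-\bar\alpha_x\tr B_x+\tfrac14(\tr B_x)^2+\tfrac54\|B_x\|^2-\tfrac12\|B_xe_x\|^2,\\
 U_{xy}&:=-\gamma_{xy}(1-r_{xy})+\tfrac12\bigl(\alpha_{xy}\tr B_y+\alpha_{yx}\tr B_x\bigr)-\tfrac14\tr B_x\tr B_y\\
 &\qquad-\tfrac54\tr(B_xB_y)+\tfrac12\alpha_{xy}\alpha_{yx}r_{xy}.
\end{align*}
\end{proposition}

\begin{proof}
Choose an orthonormal basis $\phi_1,\dots,\phi_{n-1}$ of $\mathcal H$ and use the affine coordinates $\nu\mapsto\phi_i^\top(\nu-\mu)$. The coordinate vectors are $L\phi_i$. The inverse metric is $K^{jl}(\nu)=\phi_j^\top L_{w^{(\nu)}}\phi_l$, which is the identity at $\mu$. Evaluating derivatives at $\mu$, set $N_{ijl}:=\partial_iK^{jl}$ and
\begin{gather*}
 A:=\sum_{i,j}\bigl(\partial_i^2K^{jj}-\partial_i\partial_jK^{ij}\bigr),\qquad
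 \tau:=\sum_{j,l}N_{ljj}\phi_l,\qquad \xi:=\sum_{i,l}N_{iil}\phi_l,\\
 S_1:=\sum_{i,j,l}N_{ijl}^2,\qquad S_2:=\sum_{i,j,l}N_{ijl}N_{jil}.
\end{gather*}
The fields $X_i=\sum_lK^{il}\partial_l$ satisfy $X_iX_j=\partial_i\partial_j+\sum_lN_{ijl}\partial_l$ at $\mu$. Sum Theorem~\ref{thm:mario} over all pairs $(\phi_i,\phi_j)$. Its first line contributes $A+\ip{\xi}{\tau}-S_2$, and its second line contributes $\frac14S_1-\frac14\|\tau\|^2-\frac32(S_1-S_2)$. Hence
\begin{equation}\label{eq:traced}
 -\Scal(\mu)=-A-\ip{\xi}{\tau}+\tfrac14\|\tau\|^2+\tfrac54S_1-\tfrac12S_2.
\end{equation}

Note that $(L\phi)(x)=\ip{\one_x}{\phi}$. With $\zeta_{xy}:=\one_x/\mu_x-\one_y/\mu_y$, the second identity in~\eqref{eq:dtheta} therefore gives
\begin{align}
 -A&=\sum_{\{x,y\}\in E}\gamma_{xy}\bigl(\|\zeta_{xy}\|^2\|f_{xy}\|^2-\ip{\zeta_{xy}}{f_{xy}}^2\bigr)\label{eq:A}\\
 &=\sum_{\{x,y\}\in E}\gamma_{xy}\biggl(r_{xy}\Bigl(\frac{k_x}{\mu_x^2}+\frac{k_y}{\mu_y^2}+\frac{2k_{xy}}{\mu_x\mu_y}\Bigr)-k_{xy}\Bigl(\frac1{\mu_x}+\frac1{\mu_y}\Bigr)^2\biggr).\notag
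\end{align}
By~\eqref{eq:Gamma} we have $N_{ijl}=\sum_x\mu_x^{-1}\ip{\one_x}{\phi_i}\ip{\phi_j}{B_x\phi_l}$, and so
\begin{gather*}
 \tau=\sum_x\frac{\tr B_x}{\mu_x}\one_x,\qquad \xi=\sum_x\frac{B_x\one_x}{\mu_x},\\
 S_1=\sum_{x,y}\frac{\ip{\one_x}{\one_y}\tr(B_xB_y)}{\mu_x\mu_y},\qquad
 S_2=\sum_{x,y}\frac{\ip{B_x\one_y}{B_y\one_x}}{\mu_x\mu_y}.
\end{gather*}
For $x\sim y$,~\eqref{eq:f} yields
\[
 \ip{\one_x}{\one_y}=-k_{xy},\qquad \ip{B_x\one_x}{\one_y}=-\alpha_{xy}k_{xy},\qquad \ip{B_x\one_y}{B_y\one_x}=-\alpha_{xy}\alpha_{yx}k_{xy}r_{xy},
\]
and all three inner products vanish for distinct nonadjacent vertices. Separating diagonal from off-diagonal terms, the five terms of~\eqref{eq:traced} give, in order, the five terms of $U_x$ and of $U_{xy}$.
\end{proof}

\subsection{Scalar curvature in terms of spanning trees}\label{sub:tree}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
At $\mu=\pi$ we have $k_{xy}=w_{xy}$, $\mu_x=\Deg_x/\Vol$, $\alpha_{xy}=\frac12$, $\gamma_{xy}=\frac16$, and $B_xe_x=\frac12e_x$. The transfer current theorem~\cite{bp} states that a set $F$ of edges is contained in $\mathbf T$ with probability $\det(\ip{f_e}{f_{e'}})_{e,e'\in F}$. In particular $\mathbb P(e\in\mathbf T)=r_e$, and the indicators of two distinct edges have covariance $-\ip{f_e}{f_{e'}}^2$. Write $D_x=\deg_{\mathbf T}(x)$ and $\bar D_x=\mathbb ED_x$. For $x\sim y$ it follows that
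\[
 2\tr B_x=\bar D_x,\qquad 4\|B_x\|^2=\bar D_x-\Var D_x,\qquad 4\tr(B_xB_y)=r_{xy}-\Cov(D_x,D_y).
\]
Consequently
\begin{align*}
 48U_x&=3(\bar D_x-2)^2-15\Var D_x+23\bar D_x-26,\\
 48U_{xy}&=-3(\bar D_x-2)(\bar D_y-2)+15\Cov(D_x,D_y)+4-r_{xy}.
\end{align*}
Substitution in~\eqref{eq:scal} gives the formula.
\end{proof}

\subsection{Examples: Complete graphs and distant vertices}\label{sub:examples}

\begin{proposition}\label{prop:complete}
For the unweighted complete graph on $n\ge3$ vertices, every sectional curvature at $\pi$ equals $-3n^2/16$. In particular $\Scal(\pi)=-\frac3{16}\Vol\,n(n-2)$.
\end{proposition}

\begin{proof}
Means and covariances below are taken under the uniform measure $\pi$, so that $\ip{\cdot}{\cdot}=n^2\Cov(\cdot,\cdot)$. For mean zero $\phi,\psi$ we have $L\phi=n\phi$ and
\[
 \dot L_{L\phi}\psi=\tfrac12n^3\bigl(\phi\psi-\mathbb E\,\phi\psi\bigr),\qquad \Gamma(\phi,\psi)=\tfrac12n^2\bigl(\phi\psi+\mathbb E\,\phi\psi\bigr).
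\]
Take $\phi,\psi$ uncorrelated with variance one. Then $\Cov(\phi^2,\psi^2)-\Var(\phi\psi)=-1$. In Theorem~\ref{thm:mario}, the bracket $[X,Y]=\dot L_{L\phi}\psi-\dot L_{L\psi}\phi$ vanishes. The second derivatives of $\theta$ contribute the same amount, $-\frac16n^4\sum_{\{x,y\}}(\phi(x)-\phi(y))^2(\psi(x)-\psi(y))^2$, to each of the four iterated derivatives in the first line, and so they cancel. What remains is
\[
 \Rm(X,Y)=\bigl(\tfrac14-\tfrac1{16}\bigr)n^6\bigl(\Cov(\phi^2,\psi^2)-\Var(\phi\psi)\bigr)=-\tfrac3{16}n^6,
\]
where $\frac14$ comes from the first line and $-\frac1{16}$ from the second. Divide by $\|\phi\|^2\|\psi\|^2=n^4$.
\end{proof}

\begin{proposition}\label{prop:positive}
If $G$ has combinatorial diameter at least three, then at every $\mu\in\Prob_\star(V)$ some sectional curvature is positive.
\end{proposition}

\begin{proof}
Choose $x,y$ at distance exactly three, and apply Theorem~\ref{thm:mario} with $\phi=\one_x$ and $\psi=\one_y$. The closed neighborhoods $V_x,V_y$ of these vertices are disjoint and are joined by an edge. The field $X(\nu)=L_{w^{(\nu)}}\one_x$ is supported on $V_x$, and both $X$ and $\|\phi\|^2$ depend only on the restriction of $\nu$ to $V_x$. The same is true of $Y$ and $\|\psi\|^2$ on $V_y$. Thus $X\|\psi\|^2$, $Y\|\phi\|^2$, $\ip{\phi}{\psi}$, and $[X,Y]$ vanish identically, and
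\[
 \Rm(X,Y)=-\tfrac14\,\Gamma(\phi,\phi)^\top L\,\Gamma(\psi,\psi).
\]
The function $\Gamma(\phi,\phi)$ is positive on $V_x$ and zero elsewhere, and likewise for $\Gamma(\psi,\psi)$ on $V_y$. The entries of $L$ between $V_x$ and $V_y$ are nonpositive and not all zero, so $\Rm(X,Y)>0$.
\end{proof}

\section{Negativity of the scalar curvature}\label{sec:negative}

This section proves Theorem~\ref{thm:scal}. The terms $U_{xy}$ can be negative, and the coefficients in~\eqref{eq:scal} can differ by arbitrary factors. We first complete squares, leaving a nonnegative remainder at each vertex (Subsection~\ref{sub:vertex}). We then bound each edge term by compressing to a plane, where everything can be computed (Subsection~\ref{sub:edge}). Subsection~\ref{sub:sum} sums these bounds, and Subsection~\ref{sub:sharp} shows that the threshold is sharp.

We begin with some facts about the constants. The function $\alpha$ is strictly increasing, since $\alpha'(z)=z^{-2}-(2\sinh(z/2))^{-2}>0$. The partial fraction expansion of $\coth$ shows that $\gamma(z)=z^{-1}\coth(z/2)-2z^{-2}$ decreases on $[0,\infty)$. Hence $2\gamma-\alpha^2$ is strictly decreasing there. Direct evaluation gives
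\[
 \alpha(0.89)^2<0.3286<2\gamma(0.89)<0.3291,\qquad 2\gamma(0.9)<0.3290<\alpha(0.9)^2.
\]
Thus $z_\star$ exists, is unique, and lies in $(0.89,0.9)$. In particular $7/3<\Lambda_\star<2.5$, and $\alpha_\star:=\alpha(z_\star)$ satisfies $\alpha_\star^2=2\gamma(z_\star)<0.3291<0.574^2$.

Until the end of Subsection~\ref{sub:sum} we assume that $n\ge3$ and $\Lambda(\mu)\le\Lambda_\star$. Then, for all $x\sim y$,
\begin{equation}\label{eq:range}
 0.426\le\alpha_{xy}\le\alpha_\star\le0.574,\qquad \tfrac12\alpha_\star^2\le\gamma_{xy}\le\tfrac16.
\end{equation}

\subsection{The vertex terms}\label{sub:vertex}

The component of $f_{xy}$ orthogonal to $e_x$ is $f_{xy}^\perp:=f_{xy}-\sqrt{p_{xy}}\,e_x$. By~\eqref{eq:f},
\begin{equation}\label{eq:perp}
 r_{xy}-p_{xy}=\|f_{xy}^\perp\|^2\ge0,\qquad \sum_{y\sim x}\sqrt{p_{xy}}\,f_{xy}^\perp=0.
\end{equation}
Define
\[
 t_x:=\sum_{y\sim x}(r_{xy}-p_{xy}),\qquad C_x:=B_x-\bar\alpha_x\,e_x\otimes e_x,\qquad c_x:=\tr C_x=\sum_{y\sim x}\alpha_{xy}(r_{xy}-p_{xy}).
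\]
Since $\ip{e_x}{C_xe_x}=0$, we have $\|B_x\|^2=\bar\alpha_x^2+\|C_x\|^2$ and $\|B_xe_x\|^2=\bar\alpha_x^2+\|C_xe_x\|^2$. Together with $\tr B_x=\bar\alpha_x+c_x$, this gives $U_x=W_x+\frac14c_x^2+\frac54\|C_x\|^2$, where
\begin{equation}\label{eq:Wx}
 W_x:=\sum_{y\sim x}\bigl(\gamma_{xy}-\tfrac12\bar\alpha_x\alpha_{xy}\bigr)(r_{xy}-p_{xy})-\tfrac12\|C_xe_x\|^2.
\end{equation}
Put $W_{xy}:=U_{xy}+\frac14c_xc_y+\frac54\tr(C_xC_y)$. Because $k_x=\sum_yk_{xy}$, formula~\eqref{eq:scal} becomes
\begin{equation}\label{eq:squares}
 -\Scal(\mu)=\sum_x\frac{k_x}{\mu_x^2}W_x+\sum_{\{x,y\}\in E}k_{xy}\biggl(\frac14\Bigl(\frac{c_x}{\mu_x}-\frac{c_y}{\mu_y}\Bigr)^2+\frac54\Bigl\|\frac{C_x}{\mu_x}-\frac{C_y}{\mu_y}\Bigr\|^2+\frac{2W_{xy}}{\mu_x\mu_y}\biggr).
\end{equation}
These identities hold for every $\mu$. The definition of $\Lambda_\star$ enters through the next lemma.

\begin{lemma}\label{lem:vertex}
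Under~\eqref{eq:range}, $W_x\ge0$ for every $x\in V$.
\end{lemma}

\begin{proof}
By~\eqref{eq:perp},
\[
 C_xe_x=\sum_{y\sim x}\alpha_{xy}\sqrt{p_{xy}}\,f^\perp_{xy}=-\sum_{y\sim x}(\alpha_\star-\alpha_{xy})\sqrt{p_{xy}}\,f^\perp_{xy}.
\]
The Cauchy--Schwarz inequality gives $\|C_xe_x\|^2\le(\alpha_\star-\bar\alpha_x)\sum_y(\alpha_\star-\alpha_{xy})(r_{xy}-p_{xy})$. Since $2\gamma_{xy}\ge\alpha_\star^2$, we obtain
\[
 2W_x\ge\sum_{y\sim x}\bigl(\bar\alpha_x(\alpha_\star-\alpha_{xy})+\alpha_{xy}(\alpha_\star-\bar\alpha_x)\bigr)(r_{xy}-p_{xy})\ge0.\qedhere
\]
\end{proof}

\subsection{The edge terms}\label{sub:edge}

The compression in the next proof corresponds to shorting together all vertices other than the endpoints of an edge, as in Rayleigh's method for bounding resistances.

\begin{lemma}\label{lem:edge}
Suppose that $n\ge3$ and that~\eqref{eq:range} holds. For every edge $\{x,y\}$,
\[
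 \frac54\Bigl\|\frac{C_x}{\mu_x}-\frac{C_y}{\mu_y}\Bigr\|^2+\frac{2W_{xy}}{\mu_x\mu_y}\ \ge\ \frac{2\delta\,(2+t_x+t_y)}{\mu_x\mu_y},
\]
with $\delta=0.0003$. If $\mu=\pi$, one may take $\delta=1/96$.
\end{lemma}

\begin{proof}
Within this proof write
\[
 \alpha=\alpha_{xy},\quad\beta=\alpha_{yx}=1-\alpha,\quad\bar\alpha=\bar\alpha_x,\quad\bar\beta=\bar\alpha_y,\quad\gamma=\gamma_{xy},\quad r=r_{xy},\quad a=p_{xy},\quad b=p_{yx}.
\]
Connectedness and $n\ge3$ imply $ab<1$. We have $\ip{e_x}{e_y}=-\sqrt{ab}$, $\ip{e_y}{B_xe_y}=\alpha b$, and $\ip{e_x}{B_ye_x}=\beta a$. Expanding the definition of $W_{xy}$ therefore gives
\begin{align}
 4W_{xy}&=-4\gamma(1-r)+2\alpha\beta r+2(\alpha\bar\beta+\beta\bar\alpha)-\bar\alpha\bar\beta+(2\beta-\bar\beta)c_x+(2\alpha-\bar\alpha)c_y\notag\\
 &\quad-5\bigl(a\bar\alpha\beta+b\alpha\bar\beta-ab\,\bar\alpha\bar\beta\bigr).\label{eq:Wxy}
\end{align}
Write $\bar\alpha=a\alpha+(1-a)\alpha'$, where $\alpha'$ is the weighted average of $\alpha_{xz}$ over the neighbors $z\ne y$ of $x$; if there are none, take $\alpha'=\alpha$. Define $\beta'$ in the same way at $y$. Both lie in $[0.426,0.574]$. Set
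\[
 u:=\frac{\alpha'}{\alpha}-1,\qquad v:=\frac{\beta'}{\beta}-1,\qquad \tilde u:=(1-a)u,\qquad\tilde v:=(1-b)v,
\]
so that $\bar\alpha=\alpha(1+\tilde u)$ and $\bar\beta=\beta(1+\tilde v)$. Finally, define three nonnegative numbers with sum one:
\[
 q:=\frac{(1-a)(1-b)}{1-ab},\qquad q_x:=\frac{b(1-a)}{1-ab},\qquad q_y:=\frac{a(1-b)}{1-ab}.
\]

\emph{Step 1: compression to a plane.}
Let $\Pi$ be the orthogonal projection onto the span of $e_x$ and $e_y$, and let $s=\sqrt{ab}$. For a self-adjoint operator $P$, write $\widehat P=\Pi P\Pi$, and let $(P_{ij})$ be the matrix of the bilinear form $\ip{\cdot}{P\,\cdot}$ on the pair $(e_x,e_y)$. The Gram matrix of this pair is $\bigl(\begin{smallmatrix}1&-s\\-s&1\end{smallmatrix}\bigr)$. Inverting it, and polarizing the determinant, we find for self-adjoint $P,R$ that
\[
 \tr\widehat P=\frac{P_{11}+P_{22}+2sP_{12}}{1-ab},\qquad
 \tr\widehat P\tr\widehat R-\tr(\widehat P\widehat R)=\frac{P_{11}R_{22}+P_{22}R_{11}-2P_{12}R_{12}}{1-ab}.
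\]
The matrices of $f_{xy}\otimes f_{xy}$, $C_x$, and $C_y$ are, respectively,
\[
 \begin{pmatrix}a&-s\\-s&b\end{pmatrix},\qquad
 \alpha(1-a)\begin{pmatrix}0&us\\us&b(1-au)\end{pmatrix},\qquad
 \beta(1-b)\begin{pmatrix}a(1-bv)&vs\\vs&0\end{pmatrix}.
\]
It follows that $r\ge\|\Pi f_{xy}\|^2=1-q$, and that
\begin{gather*}
 \hat c_x:=\tr\widehat C_x=\alpha q_x(1+au),\qquad \hat c_y:=\tr\widehat C_y=\beta q_y(1+bv),\\
 J:=\hat c_x\hat c_y-\tr(\widehat C_x\widehat C_y)=\alpha\beta\,abq\bigl((1-au)(1-bv)-2uv\bigr).
\end{gather*}
Since $\Pi e_x=e_x$, we have $c_x-\hat c_x=\sum_{z\sim x}\alpha_{xz}\|(I-\Pi)f_{xz}\|^2$. This identity and the formula for $\hat c_x$ are valid for arbitrary positive coefficients $\alpha_{xz}$. Taking them all equal to one shows that $t_x-q_x=\sum_{z\sim x}\|(I-\Pi)f_{xz}\|^2$. Hence
\begin{equation}\label{eq:excess}
 c_x-\hat c_x\ge0.426\,(t_x-q_x)\ge0,
\end{equation}
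and likewise at $y$. When $\mu=\pi$ we have $c_x-\hat c_x=\frac12(t_x-q_x)$.

In an orthonormal basis of the plane that contains $e_x$, one diagonal entry of $\widehat C_x$ vanishes. Thus $\|\widehat C_x\|\ge|\hat c_x|$, and similarly $\|\widehat C_y\|\ge|\hat c_y|$. Compression does not increase the Hilbert--Schmidt norm, so
\[
 \Bigl\|\frac{C_x}{\mu_x}-\frac{C_y}{\mu_y}\Bigr\|^2
 \ge\Bigl\|\frac{\widehat C_x}{\mu_x}-\frac{\widehat C_y}{\mu_y}\Bigr\|^2
 \ge\frac{2\bigl(\|\widehat C_x\|\,\|\widehat C_y\|-\tr(\widehat C_x\widehat C_y)\bigr)}{\mu_x\mu_y}\ge\frac{2J}{\mu_x\mu_y}.
\]
It is therefore enough to prove that $Z:=W_{xy}+\frac54J$ is at least $\delta(2+t_x+t_y)$.

\emph{Step 2: reduction to a scalar inequality.}
The coefficient of $r$ in~\eqref{eq:Wxy} is positive, so we may replace $r$ by $1-q$. This gives
\begin{equation}\label{eq:Z}
 4Z\ge\alpha\beta\,Q+(2\beta-\bar\beta)(c_x-\hat c_x)+(2\alpha-\bar\alpha)(c_y-\hat c_y),
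\end{equation}
where, with $g:=\gamma/(\alpha\beta)$,
\begin{align*}
 Q&:=-4gq+2(1-q)+3+\tilde u+\tilde v-\tilde u\tilde v+q_x(1+au)(1-\tilde v)+q_y(1+bv)(1-\tilde u)\\
 &\quad-5\bigl(a(1+\tilde u)+b(1+\tilde v)-ab(1+\tilde u)(1+\tilde v)\bigr)+5abq\bigl((1-au)(1-bv)-2uv\bigr).
\end{align*}
We simplify using $(1-a)(1-b)=(1-ab)q$, $(1-a)q_y=aq$, $1-a+aq_x=q+q_x$, and their symmetric counterparts. The coefficients of $1$, $u$, $v$, and $uv$ in $Q$ are then
\[
 1+(2-4g)q,\qquad q_x+q-6aq,\qquad q_y+q-6bq,\qquad -q-6abq.
\]
In other words, with $\Delta:=4-4g-(1-u)(1-v)$,
\begin{equation}\label{eq:Q}
 Q=q_x(1+u)+q_y(1+v)+q\Delta-6q\bigl((1+au)(1+bv)-1\bigr).
\end{equation}

If $\mu=\pi$, then $u=v=0$ and $\Delta=\frac13$. In this case~\eqref{eq:Z} gives $48Z\ge q+3(t_x+t_y)$. Since $q\ge1-t_x-t_y$, this is at least $1+2(t_x+t_y)$, which proves the assertion with $\delta=1/96$.

\emph{Step 3: in general $Q\ge0.015$.}
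From~\eqref{eq:range} we get $0.426\cdot0.574\le\alpha\beta\le\frac14$, and hence $4g\le2.727$. Consequently
\begin{equation}\label{eq:uv}
 -0.258\le u,v\le0.35,\qquad (1+u)(1+v)\le1.35,\qquad \Delta\ge0.273+u+v(1-u).
\end{equation}
For every real $\omega$ we also have
\begin{equation}\label{eq:omega}
 aq\le\omega^2q+(1-\omega)^2q_y,\qquad bq\le\omega^2q+(1-\omega)^2q_x,
\end{equation}
because $\omega^2(1-a)+(1-\omega)^2a-a(1-a)=(\omega-a)^2$. By symmetry assume that $v\le u$. In each of three cases we bound $Q$ below by a combination of $q,q_x,q_y$ whose coefficients are at least $0.015$.

Suppose first that $u\le0$. The last term of~\eqref{eq:Q} is then nonnegative. With $\ell=0.426$,
\[
 \alpha\beta(1-u)(1-v)=(2\alpha-\alpha')(2\beta-\beta')\le(2\alpha-\ell)(2\beta-\ell)=4\alpha\beta-2\ell+\ell^2.
\]
Thus $\alpha\beta\Delta\ge2\ell-\ell^2-\frac23>0.0038$, so $\Delta\ge0.015$ and $Q\ge0.742(q_x+q_y)+0.015q$.

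Suppose next that $v\le0<u$. Then $(1+au)(1+bv)-1\le au$, and~\eqref{eq:uv} gives $\Delta\ge0.015+1.258u$. Taking $\omega=0.45$ in~\eqref{eq:omega}, we get
\[
 Q\ge q_x+(0.742-1.815u)q_y+(\Delta-1.215u)q\ge q_x+0.1q_y+0.015q.
\]

Suppose finally that $0<v\le u$. By~\eqref{eq:uv}, $v\le0.17$ and $\Delta\ge0.273+u$. Also $(1+au)(1+bv)-1=au+bv(1+au)\le au+0.23b$. Taking $\omega=\frac13$, we get
\[
 Q\ge\bigl(1-\tfrac83\cdot0.23\bigr)q_x+\bigl(1-\tfrac83u\bigr)q_y+\bigl(\Delta-\tfrac23(u+0.23)\bigr)q\ge0.38q_x+0.06q_y+0.11q.
\]

To finish, note that $2\alpha-\bar\alpha$ and $2\beta-\bar\beta$ are at least $0.278$. Let $\eta:=t_x+t_y-q_x-q_y\ge0$. Then~\eqref{eq:excess},~\eqref{eq:Z}, and the bound on $Q$ give $Z\ge0.0009+0.029\eta$. Since $2+t_x+t_y\le3+\eta$, the lemma follows.
\end{proof}

\subsection{Summation over the graph}\label{sub:sum}

\begin{proof}[Proof of Theorem~\ref{thm:scal}, part 1]
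By~\eqref{eq:squares} and Lemmas~\ref{lem:vertex} and~\ref{lem:edge},
\[
 -\Scal(\mu)\ge2\delta\sum_{x\in V}\frac{1+t_x}{\mu_x}\sum_{y\sim x}\frac{k_{xy}}{\mu_y}.
\]
Let $\sigma_x:=\sum_{y\sim x}p_{yx}$, so that $\sum_x\sigma_x=n$. Since $r_{xy}=r_{yx}\ge p_{yx}$ by~\eqref{eq:perp}, we have $1+t_x=\sum_yr_{xy}\ge\sigma_x$. The inequality $\theta(s,t)\ge\sqrt{st}$ gives
\[
 k_y\ge\Lambda(\mu)^{-1/2}\,\frac{\mu_y}{\pi(y)}\,\Deg_y=\Lambda(\mu)^{-1/2}\,\Vol\,\mu_y,
\]
and hence $\sum_{y\sim x}k_{xy}/\mu_y\ge\Lambda(\mu)^{-1/2}\,\Vol\,\sigma_x$. By Cauchy--Schwarz and $\sum_x\mu_x=1$,
\[
 -\Scal(\mu)\ge\frac{2\delta\,\Vol}{\sqrt{\Lambda(\mu)}}\sum_{x\in V}\frac{\sigma_x^2}{\mu_x}\ge\frac{2\delta}{\sqrt{\Lambda(\mu)}}\,\Vol\,n^2.
\]
The prefactor exceeds $0.0006/\sqrt{2.5}>1/3000$ in general, and it equals $1/48$ when $\mu=\pi$ and $\delta=1/96$.
\end{proof}

\subsection{Example: Positive curvature beyond the threshold}\label{sub:sharp}

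To show sharpness we make a single vertex term dominate~\eqref{eq:scal}.

\begin{proof}[Proof of Theorem~\ref{thm:scal}, part 2]
Fix $\Lambda>\Lambda_\star$, and let $\alpha,\gamma$ denote the values of~\eqref{eq:alphagamma} at $\log\Lambda$, so that $2\gamma<\alpha^2$. Take a triangle $x,y,z$ with pendant vertices $y'$ and $z'$, and assign weights
\[
 w_{xy}=w_{xz}=\lambda,\qquad w_{yz}=K\lambda,\qquad w_{yy'}=w_{zz'}=1.
\]
Let $\mu/\pi$ be constant away from $x$, and $\Lambda$ times as large at $x$. Then $\Lambda(\mu)=\Lambda$.

By~\eqref{eq:perp} we have $f_{xz}^\perp=-f_{xy}^\perp$, so $C_x=2\alpha\,f_{xy}^\perp\otimes f_{xy}^\perp$. Thus $C_xe_x=0$ and $\|C_x\|=c_x=\alpha t_x$. From~\eqref{eq:Wx} and the series and parallel laws,
\[
 U_x=\bigl(\gamma-\tfrac12\alpha^2\bigr)t_x+\tfrac32\alpha^2t_x^2,\qquad
 t_x=\frac{k_{xy}}{k_{xy}+2k_{yz}}=\frac{\theta(\Lambda,1)}{\theta(\Lambda,1)+2K}.
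\]
These quantities do not depend on $\lambda$. Fix $K$ so large that $U_x<0$, and let $\lambda\to0$. Then $\mu_x$, $k_x$, $k_{xy}$, and $k_{xz}$ are of order $\lambda$, while the other four masses stay bounded away from zero. Hence $k_x/\mu_x^2\to\infty$, and every other coefficient in~\eqref{eq:scal} stays bounded. All the vertex and edge terms $U$ stay bounded too, since each operator $B$ lies between $0$ and $I$ on a space of dimension four. Therefore $\Scal(\mu)\to+\infty$.
\end{proof}

\begin{remark}[Other means]\label{rem:means}
Replace $\theta$ by any smooth, positive, symmetric, $1$-homogeneous function with $\theta(1,1)=1$, and put $\gamma_0=-\partial_1^2\theta(1,1)$. Then $\Scal(\pi)<0$ on all connected graphs with $n\ge3$ if and only if $\gamma_0\ge1/8$.

Indeed, Proposition~\ref{prop:formula} holds at $\pi$ with $\alpha_{xy}=\frac12$ and $\gamma_{xy}=\gamma_0$. If $\gamma_0=1/8$, then $W_x=0$ and $Q=1$, so the proof of the bound at $\pi$ applies. Increasing $\gamma_0$ can only decrease $\Scal(\pi)$, by~\eqref{eq:A} and Cauchy--Schwarz. If $\gamma_0<1/8$, the preceding example with $\mu=\pi$ has positive scalar curvature. The logarithmic, geometric, and arithmetic means have $\gamma_0=1/6$, $1/4$, and $0$, respectively.
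\end{remark}

\section{The optimal order of linearization}\label{sec:order}

We now turn the curvature estimates into lower bounds (Subsection~\ref{sub:lower}) and construct a map attaining their order (Subsection~\ref{sub:upper}). We use the standard expansion of distance in normal coordinates (see, e.g.,~\cite{meyer}). Uniformly over tangent vectors $X,Y$ at $\mu$ of length at most one,
\begin{equation}\label{eq:normal}
 \Maas\bigl(\exp_\mu(\varepsilon X),\exp_\mu(\varepsilon Y)\bigr)^2=\varepsilon^2\|X-Y\|^2-\frac{\varepsilon^4}{3}\,\Rm(X,Y)+O(\varepsilon^5).
\end{equation}
All implied constants in this section depend only on $G$ and $\mu$.

\subsection{Lower bounds for arbitrary maps}\label{sub:lower}

\begin{lemma}\label{lem:obstruction}
Let $n\ge3$ and $\mu\in\Prob_\star(V)$. As $\varepsilon\to0$,
\begin{equation}\label{eq:negobs}
 \Err(\mu,\varepsilon)\ge-\frac{\Scal(\mu)}{9(n-1)^2}\,\varepsilon^4-O(\varepsilon^5),
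\end{equation}
and the same bound holds for maps into $(\Prob_2(\R^d),\Wass_2)$. If some sectional curvature at $\mu$ equals $\kappa>0$, then $\Err(\mu,\varepsilon)\ge\frac29\kappa\varepsilon^4-O(\varepsilon^5)$.
\end{lemma}

\begin{proof}
Any points $P_0,P_1,\dots,P_m$ of a Hilbert space satisfy
\begin{equation}\label{eq:variance}
 \frac1{m^2}\sum_{i,j=1}^m\operatorname{dist}(P_i,P_j)^2\le\frac2m\sum_{i=1}^m\operatorname{dist}(P_0,P_i)^2,
\end{equation}
since the difference is twice the squared distance from $P_0$ to the mean of the other points. The inequality also holds in $(\Prob_2(\R^d),\Wass_2)$. To see this, glue optimal couplings to obtain random vectors $Z_i\sim P_i$ such that each pair $(Z_0,Z_i)$ is optimal. Apply~\eqref{eq:variance} to these vectors and take expectations.

Let $\Phi$ be a map into either kind of space that changes all squared distances on $\mathcal N_\varepsilon(\mu)$ by at most $\eta$. Choose an orthonormal tangent basis $X_1,\dots,X_{n-1}$. Apply~\eqref{eq:variance} with $P_0=\Phi(\mu)$ and with the images of the $2(n-1)$ measures $\exp_\mu(\pm\varepsilon X_i)$. By~\eqref{eq:normal},
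\[
 2\varepsilon^2-\frac{\Scal(\mu)}{3(n-1)^2}\,\varepsilon^4-O(\varepsilon^5)-\eta\le2(\varepsilon^2+\eta),
\]
which proves~\eqref{eq:negobs}.

For the last assertion, take orthonormal $X,Y$ with $\Rm(X,Y)=\kappa$. Consider the quadrilateral obtained by exponentiating $\varepsilon X,\varepsilon Y,-\varepsilon X,-\varepsilon Y$. In a Hilbert space, the sum of the squared diagonals of a quadrilateral is at most the sum of its squared sides. Applying this to the image under $\Phi$ gives $8\varepsilon^2-2\eta\le8\varepsilon^2-\frac43\kappa\varepsilon^4+4\eta+O(\varepsilon^5)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Insert the bounds of Theorem~\ref{thm:scal} into~\eqref{eq:negobs}. Since $n^2>(n-1)^2$, the remainder is absorbed once $\varepsilon$ is small enough.
\end{proof}

\begin{remark}\label{rem:complete}
On the unweighted complete graph with $n\ge3$, Proposition~\ref{prop:complete} and~\eqref{eq:normal} show that the map $\exp_\pi^{-1}$ has error at most $n^2\varepsilon^4/16+O(\varepsilon^5)$. Since $n^2\le\frac32\Vol$, it follows that $\Err(\pi,\varepsilon)\le\Vol\,\varepsilon^4/10$ for small $\varepsilon$.
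\end{remark}

\subsection{A quadratic correction of the resistance embedding}\label{sub:upper}

The approximation~\eqref{eq:rwc} corresponds to the affine map $\mu+h\mapsto L^\dagger h\in\mathcal H$. One quadratic term improves its accuracy by an order.

\begin{proposition}\label{prop:quadratic}
Let $G$ be connected and let $\mu\in\Prob_\star(V)$. With $\dot L_h$ and $\Gamma$ as in~\eqref{eq:Gamma}, define $\Phi:\Prob_\star(V)\to\mathcal H$ by
\[
 \Phi(\mu+h):=\phi-\tfrac12L^\dagger\dot L_h\phi+\tfrac14\Gamma(\phi,\phi),\qquad\phi:=L^\dagger h.
\]
Then, uniformly over $\nu,\nu'\in\mathcal N_\varepsilon(\mu)$ as $\varepsilon\to0$,
\[
 \|\Phi(\nu)-\Phi(\nu')\|^2=\bigl(1+O(\varepsilon^2)\bigr)\,\Maas(\nu,\nu')^2.
\]
\end{proposition}

\begin{proof}
The derivative of $\Phi$ at $\mu+h$ in the direction $h'=L\psi$ is
\[
 \psi-\tfrac12L^\dagger\bigl(\dot L_{h'}\phi+\dot L_h\psi\bigr)+\tfrac12\Gamma(\phi,\psi).
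\]
In its squared norm, the cross terms $-\psi^\top\dot L_{h'}\phi$ and $h'^\top\Gamma(\phi,\psi)$ cancel by~\eqref{eq:Gamma}. The squared norm is therefore
\[
 \|\psi\|^2-\psi^\top\dot L_h\psi+O\bigl(\|\phi\|^2\|\psi\|^2\bigr).
\]
Differentiating the inverse on $\R_0^V$ gives the same expansion for $h'^\top L^\dagger_{w^{(\mu+h)}}h'$. Thus $\Phi$ is a diffeomorphism near $\mu$, it sends $\mu$ to $0$, and it changes the lengths of curves within distance $O(\varepsilon)$ of $\mu$ by a factor $1+O(\varepsilon^2)$.

Pulling back the segment from $\Phi(\nu)$ to $\Phi(\nu')$ gives the required upper bound on $\Maas(\nu,\nu')$. Conversely, $\Maas(\nu,\nu')\le2\varepsilon$, and any curve from $\nu$ to $\nu'$ of length at most $3\varepsilon$ remains in $\mathcal N_{4\varepsilon}(\mu)$. Pushing such curves forward gives the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
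Proposition~\ref{prop:quadratic} gives $\Err(\mu,\varepsilon)=O(\varepsilon^4)$ for every $\mu$. Lemma~\ref{lem:obstruction} gives a matching lower bound if $\Scal(\mu)<0$ or if some sectional curvature at $\mu$ is positive. In particular it does so whenever $\Scal(\mu)\neq0$, which covers $\Lambda(\mu)\le\Lambda_\star$ by Theorem~\ref{thm:scal}. The function $\Scal$ is real analytic on the connected set $\Prob_\star(V)$ and is nonzero at $\pi$, so its zero set has measure zero. The assertion for diameter at least three follows from Proposition~\ref{prop:positive}.
\end{proof}

\begin{remark}
At $\pi$, the uncorrected approximation~\eqref{eq:rwc} has a nonzero cubic error in some direction on every connected graph with $n\ge3$. Indeed, Proposition~\ref{prop:quadratic} and~\eqref{eq:Gamma} give
\[
 \Maas(\pi,\pi+\varepsilon h)^2=\varepsilon^2h^\top L_w^\dagger h-\tfrac12\varepsilon^3h^\top\Gamma(\phi,\phi)+O(\varepsilon^4),\qquad h=L_w\phi.
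\]
For $\phi=\one_x$ one has $h^\top\Gamma(\phi,\phi)=\frac12\Vol\sum_{y\sim x}w_{xy}(1-w_{xy}/\Deg_y)$. This is positive whenever $x$ has a neighbor that is not a leaf.
\end{remark}

\end{document}
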